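# EXACT RECOVERY OF STABLE COMMUNITIES IN ARBITRARY GRAPHS WITH PARTIALLY REVEALED SIDE INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study exact recovery of two communities when the graph follows no random model and each true label is independently erased with probability ε. The true partition is assumed to be Γ-stable in the sense of Bilu and Linial. For every fixed ε < 1, we give a polynomial-time algorithm that recovers all labels with high probability once Γ exceeds a constant depending only on ε. The exponent of the running time also depends on ε, and the required stability tends to 1 as ε → 0. The result covers signed graphs with free or prescribed community sizes, including maximum cut and minimum bisection. Without labels, the best known guarantee for maximum cut requires stability of order √(log n). We also determine the worst-case stability needed by semidefinite programming (SDP) with triangle inequalities. For free community sizes and ε = n^{−β} bounded away from one, it is of order √(log(2 + 1/β)).

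*Index Terms*— Exact Recovery, Side Information, Bilu–Linial Stability, Semidefinite Programming, Minimum Bisection.

## 1. INTRODUCTION

In many networks the communities of some nodes are known before any inference begins. Esmaeili, Saad and Nosratinia [1] asked how an efficient algorithm should use such labels. They added them as a constraint to the SDP relaxation of minimum bisection, and showed that this program reaches the exact recovery threshold of [2] in the binary stochastic block model; see also [3]. In that model the threshold moves only if the erasure probability is polynomially small. Revealing 99% of the labels leaves it unchanged.

However, the block model is already computationally easy without labels. To learn whether side information can make a difficult recovery problem tractable, one has to allow other graphs. A standard deterministic substitute for the signal-to-noise ratio is stability [4]. A partition is Γ-stable if it remains the unique optimum when the edge weights are multiplied by arbitrary factors in [1, Γ].

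Bilu and Linial asked whether constant stability makes maximum cut easy. This holds for dense graphs [5]. For general graphs, Makarychev, Makarychev and Vijayaraghavan [6] characterized the stability needed by the SDP with triangle inequalities. By [7, 8], it is Θ(√(log n)). They also showed that an efficient algorithm that solves instances of constant stability and certifies its answer would approximate nonuniform sparsest cut within a constant factor. That task is NP-hard under the Unique Games Conjecture [9], and a recent preprint claims NP-hardness without the conjecture [10].

Work on side information in general graphs has mostly concerned approximation, either of the objective [11, 12] or of the labels [13, 14]. We know of no earlier polynomial-time exact recovery result at constant stability for maximum cut or minimum bisection on general graphs, with or without labels.

This paper proves the following.

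- For every fixed ε < 1, constant stability suffices for exact recovery in polynomial time, with free or prescribed community sizes. Thus any fixed positive fraction of randomly revealed labels gives the question of Bilu and Linial a positive answer.
- For every fixed Γ > 1, the same conclusion holds if ε is a sufficiently small constant. Note that 1-stability means only that the optimum is unique.
- For free sizes and ε = n^{−β} bounded away from one, the SDP with revealed labels and triangle inequalities needs stability Θ(√(log(2 + 1/β))). For fixed ε this is Θ(√(log log n)), so this SDP cannot give the first result.

All three rest on one structural fact, Lemma 2. With high probability, *every* set of erased nodes can be cut into parts of size O(1 + 1/β) at a cost proportional to the weight of its boundary. No assumption on degrees or expansion is needed.

We do not claim that the dependence on ε in the first result is optimal, and we do not treat noisy labels.

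*Notation:* The node set is $V=[n]$, and logarithms are natural. The total weight of an edge set $F$ is $w(F)$. The set of edges with exactly one end in $A$ is $\partial A$, or $\partial_H A$ in a subgraph $H$. A partition *splits* an edge whose ends lie in different parts. For $h:V\to[0,1]$ and $e=uv$, let

$$h_e=\min(h_u,h_v),\qquad I_h(F)=\sum_{e\in F}w_eh_e,\qquad \mathrm{TV}(h)=\sum_{e=uv}w_e|h_u-h_v|.$$

## 2. DETECTION VIA CONVEX RELAXATION

Let $G$ be a symmetric integer matrix with zero diagonal. Each nonzero entry defines an edge $e=uv$ with weight $w_e=|G_{uv}|$ and sign $b_e=\operatorname{sign}G_{uv}$. A labeling $y\in\{\pm1\}^n$ *violates* $e$ if $y_uy_v\ne b_e$. Let $\operatorname{cost}(y)$ be the weight of the violated edges.

The feasible set $\mathcal X$ is either $\{\pm1\}^n$ (*free sizes*) or $\{y\in\{\pm1\}^n:\sum_i y_i=\tau\}$ for a known $\tau$ (*prescribed sizes*). The graph and the true labeling $x\in\mathcal X$ are fixed. Independently for each node, we observe $Y_i=x_i$ with probability $1-\epsilon$ and $Y_i=0$ otherwise. Let $R$ be the set of revealed nodes, and let $\mathcal X_Y$ consist of the members of $\mathcal X$ that agree with $Y$ on $R$. The detection problem is

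$$\min_{y\in\mathcal X_Y}\operatorname{cost}(y). \tag{1}$$

For an adjacency matrix and $\tau=0$, this is the maximum likelihood rule of [1]. For $G\le0$ and free sizes, it is maximum cut.

Write $w^+$ and $w^-$ for the weights restricted to the edges that $x$ satisfies and violates, respectively. For $\Gamma\ge1$, the labeling $x$ is **Γ-stable** if

$$w^+(\partial A)>\Gamma\,w^-(\partial A)$$

whenever $A=\{i:y_i\ne x_i\}$ for some $y\in\mathcal X\setminus\{\pm x\}$. This is equivalent to the definition by perturbations. With $\eta=1/(1+\Gamma)$, every $y\in\mathcal X$ then satisfies

$$w^-(\partial A)\le\eta\,w(\partial A),\qquad A=\{i:y_i\ne x_i\}. \tag{2}$$

We use a family of relaxations of (1). Let $\mathcal C$ be the convex hull of $\mathcal X_Y$. It is the cube $[-1,1]^n$ intersected with the linear constraints that define $\mathcal X_Y$. For a partition $\mathcal Q$ of $V$, let $\operatorname{cost}_{\mathcal Q}$ count only the edges inside parts. For $m\in\mathcal C$, define

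$$F_{\mathcal Q}(m)=\min_{\mathbb Ey=m}\mathbb E\operatorname{cost}_{\mathcal Q}(y)+\sum_{e=uv\text{ split by }\mathcal Q}\frac{w_e}{2}\,|m_u-b_em_v|, \tag{3}$$

where the minimum is over random elements $y$ of $\mathcal X_Y$. The function $F_{\mathcal Q}$ is convex, and it equals $\operatorname{cost}$ on $\mathcal X_Y$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Fix $\epsilon\in(0,1)$, put $\kappa=\frac1{1-\epsilon}\log\frac2{1-\epsilon}$, and suppose that one of the following holds:*

1. *sizes are free and $\Gamma\ge C\kappa$;*
2. *sizes are prescribed and $\Gamma\ge C\kappa^4$;*
3. *sizes are free or prescribed, $\Gamma>1$ is fixed, and $\epsilon$ is below a positive constant depending only on $\Gamma$.*

*Then there is a randomized algorithm that, for every $G$ and every Γ-stable $x$, returns $x$ and certifies that it solves (1) with probability at least $1-2n^{-2}-2^{-n}-\epsilon^n$. Its running time is polynomial in the bit length of $G$, with an exponent depending on $\epsilon$.*

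*Proof.* The first lemma gives a sufficient condition. It allows the relaxation to depend on the point being examined, as in the round-or-cut method [15].

**Lemma 1.** *Let $R\ne\emptyset$. Suppose that for each rational $m\in\mathcal C$ we can compute in polynomial time a partition $\mathcal Q$, with parts of size $O(\log n)$, such that*

$$F_{\mathcal Q}(m)>\operatorname{cost}(x)\quad\text{if }m\ne x. \tag{4}$$

*Then $x$ can be found and certified in polynomial time.*

*Proof.* Order the parts of $\mathcal Q$. Form a layered directed graph whose states record the number of parts labeled so far and the sum of their labels. Its arcs are the labelings of the next part that agree with $Y$. This graph has polynomial size, and its source-to-sink paths are the members of $\mathcal X_Y$.

The minimum in (3) is therefore a linear program over unit flows, in which $m$ appears only on the right-hand side. An optimal dual solution, together with subgradients of the absolute values, gives a subgradient $g$ of $F_{\mathcal Q}$ at $m$ of polynomial bit length. It satisfies

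$$\langle g,y-m\rangle\le\operatorname{cost}(y)-F_{\mathcal Q}(m)\qquad(y\in\mathcal X_Y). \tag{5}$$

Given a strong separation oracle for a polytope with vertices in $\{\pm1\}^n$, the ellipsoid method finds a point of the polytope or declares it empty in polynomial time. Full dimension is not required [16, Section 6.4].

Apply this method to the polytope $\{x\}$. Answer a query outside $\mathcal C$ by a violated constraint, and a query in $\mathcal C$ by $g$. By (4) and (5), all answers are correct until $x$ itself is queried. If we stop at the method's time bound, $x$ is therefore among the queries or is the output. Let $\hat x$ be the cheapest member of $\mathcal X_Y$ in this list. Stability and $R\neq\emptyset$ give $\hat x=x$.

For the certificate, run the method on the convex hull of $\{y\in\mathcal X_Y:\operatorname{cost}(y)<\operatorname{cost}(\hat x)\}$. At each query in $\mathcal C$, check that $F_{\mathcal Q}(m)\ge\operatorname{cost}(\hat x)$. When the check succeeds, (5) gives a valid separation without any assumption on $G$, or proves emptiness directly if $g=0$. Under (4) every check succeeds, so the hull is declared empty. □

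We now construct the partitions. Define

$$\beta=\frac{\log(1/\epsilon)}{\log n},\qquad M=\Big\lceil\frac{20}\beta\Big\rceil,\qquad \theta=\frac{4\log\frac1{1-\sqrt\epsilon}}{\log(1/\epsilon)}.$$

The number $\theta$ increases with $\epsilon$, is at most $4\kappa$, and tends to zero as $\epsilon\to0$. In Lemmas 2 and 3, $\epsilon$ may depend on $n$.

A *$(K,k)$-marking* of a partition is a collection of its parts, at most $k/K$ of which have size at most $K$. Markings are needed only for prescribed sizes.

**Lemma 2.** *Fix an integer $L\ge1$. After a randomized polynomial-time preprocessing of the weights, the following holds with probability at least $1-2n^{-2}-2^{-n}$.*

*For every $A\subseteq V\setminus R$ and every $k\ge M$, we can compute in polynomial time a partition $\mathcal P_k(A)$ of $A$ into parts of size at most $k$. The partition $\mathcal P_M(A)$ refines $\mathcal P_k(A)$, and:*

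*(a) The edges inside $A$ that are split by $\mathcal P_M(A)$ weigh at most*
$$\big(16/L+16(L+2)\theta\big)\,w(\partial A).$$

*(b) For every $K\ge1$ and every $(K,k)$-marking of $\mathcal P_M(A)$, the edges that join marked parts and are split by $\mathcal P_k(A)$ weigh at most*
$$\big(16/L+32(L+2)\theta/K\big)\,w(\partial A).$$

*Proof.* **Step 1: levels.** We use the strong components of Benczúr and Karger [17]. For $j\ge0$, a *$j$-class* is a maximal node set that induces a subgraph of weighted edge connectivity at least $2^j$. Single nodes count as having infinite connectivity. The $j$-classes partition $V$, become finer as $j$ grows, and are singletons once $2^j$ exceeds the total weight. They can be computed by repeated minimum cuts. The *level* $j(e)$ of an edge is the largest $j$ for which its ends share a $j$-class.

If a set $S$ meets at most $r$ of the $(j+1)$-classes, then

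$$w(\text{level-}j\text{ edges inside }S)\le2^{j+1}r. \tag{6}$$

To see this, contract those classes. By maximality, any two or more of them induce a graph with a cut of weight less than $2^{j+1}$. Removing at most $r-1$ such cuts removes all edges between them.

By the Nash-Williams–Tutte theorem, a graph of weighted edge connectivity at least $\lambda$ has a random spanning tree that contains each edge $e$ with probability at most $2w_e/\lambda$. Its distribution is computable in polynomial time [18]. For each $j$, draw such a tree in every $j$-class with its $(j+1)$-classes contracted. Let $T$ be the union of these trees, and put $p_e=w_e2^{-j(e)}$. Then $\mathbb P(e\in T)\le2p_e$.

Form $H$ from $T$ by adding each edge independently with probability $\min(1,Lp_e)$. Let $T_j$ and $H_j$ consist of the edges of $T$ and $H$ of level at least $j$. The components of $T_j$, and those of $H_j$, are exactly the $j$-classes. Since $\sum_{j\le j(e)}2^jp_e\le2w_e$, every fixed set $A$ satisfies

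$$\mathbb E\sum_j2^j|\partial_{T_j}A|\le4w(\partial A),\qquad \mathbb E\sum_j2^j|\partial_{H_j}A|\le2(L+2)\,w(\partial A). \tag{7}$$

**Step 2: connectivity inside $A$.** Call a level-$j$ edge inside $A$ *loose* if its ends lie in different components of the induced graph $H_j[A]$. We bound the loose edges by the sampling argument of Karger, Klein and Tarjan [19].

Fix $T$ and $j$. Starting from $T_j[A]$, insert each level-$j$ edge inside $A$ at an independent exponential time of rate $p_e$. Since $1-e^{-Lp_e}\le\min(1,Lp_e)$, the graph at time $L$ can be coupled to lie inside $H_j[A]$.

Let $r(t)$ be the total rate of the edges that join different components at time $t$. This function is nonincreasing, and $\mathbb E\int_0^Lr(t)\,dt$ is the expected number of mergers. A component of $T_j[A]$ that is a whole $j$-class never merges. Every other component has its own edge in $\partial_{T_j}A$. Hence

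$$L\,\mathbb E[r(L)\mid T]\le|\partial_{T_j}A|.$$

The loose edges of level $j$ weigh at most $2^jr(L)$. By (7), the expected weight of all loose edges is at most $4w(\partial A)/L$. Markov's inequality now shows that, with probability at least $1/2$,

$$w(\text{loose edges})\le\frac{16}L\,w(\partial A),\qquad \sum_j2^j|\partial_{H_j}A|\le8(L+2)\,w(\partial A). \tag{8}$$

The preprocessing draws $2n$ independent samples of $H$. With probability at least $1-2^{-n}$, each of the $2^n$ sets $A$ satisfies (8) for at least one sample.

**Step 3: large erased sets have large boundaries.** Fix a sample, a level $j$ and a node $v$, and put $q=\sqrt\epsilon$. Summing over the $H_j$-connected sets $S$ that contain $v$,

$$\sum_Sq^{|S|}(1-q)^{|\partial_{H_j}S|}\le1.$$

This is the usual percolation bound: if nodes are retained independently with probability $q$, each term is at most the probability that the cluster of $v$ equals $S$.

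Suppose that $|S|>M$ and $|S|>\theta|\partial_{H_j}S|$. The definition of $\theta$ gives $(1-q)^{|\partial_{H_j}S|}\ge\epsilon^{|S|/4}$. Since $R$ is independent of $H$, the probability that all of $S$ is erased is

$$\epsilon^{|S|}\le\epsilon^{M/4}\,q^{|S|}(1-q)^{|\partial_{H_j}S|}.$$

There are $n$ nodes, $2n$ samples, and at most $n$ distinct graphs $H_j$ per sample. Also $\epsilon^{M/4}\le n^{-5}$. Thus, with probability at least $1-2n^{-2}$, in every sample and at every level,

$$|S|\le\theta\,|\partial_{H_j}S|\quad\text{for all }H_j\text{-connected }S\subseteq V\setminus R\text{ with }|S|>M. \tag{9}$$

**Step 4: the partitions.** Given $A$, take the first sample that satisfies (8). Over all $j$, the components of $H_j[A]$ form a laminar family that contains the singletons. Let $\mathcal P_k(A)$ consist of its maximal members of size at most $k$.

A level-$j$ edge split by $\mathcal P_k(A)$ is either loose or lies in a component $B$ of $H_j[A]$ with $|B|>k$. For fixed $j$, the sets $\partial_{H_j}B$ are disjoint subsets of $\partial_{H_j}A$. By (8) and (9),

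$$\sum_j2^{j+1}\sum_{B:\,|B|>M}|B|\le16(L+2)\,\theta\,w(\partial A). \tag{10}$$

Applying (6) with $r=|B|$ proves (a).

For (b), let $|B|>k$. Each part of $\mathcal P_M(A)$ that meets $B$ is contained in $B$ and is a component at a level above $j$. It therefore lies in one $(j+1)$-class. At most $|B|/K+k/K\le2|B|/K$ of these parts are marked. Apply (6) to their union and sum using (10). □

The next lemma passes from sets to functions.

**Lemma 3.** *For each $\delta\in(0,1]$ there are constants $D$, $L$ and $C_\delta$ such that the following holds on the event of Lemma 2.*

*For every $h:V\to[0,1]$ that vanishes on $R$, the set $\{h>0\}$ can be divided into bands, on each of which $h$ varies by a factor of at most $D$. Let $\mathcal P_k$ consist of the parts of $\mathcal P_k(A)$ for all bands $A$, together with the singletons of $\{h=0\}$. Then:*

*(a) The edges split by $\mathcal P_M$ have $I_h\le(\delta+C_\delta\theta)\,\mathrm{TV}(h)$.*

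*(b) If each band is given a $(K,k)$-marking of its parts in $\mathcal P_M$, then the edges that join marked parts and are split by $\mathcal P_k$ have $I_h\le(\delta+C_\delta\theta/K)\,\mathrm{TV}(h)$.*

*For rational $h$, the partitions are computable in polynomial time.*

*Proof.* Put $D=\lceil e^{2/\delta}\rceil$, $L=32D$ and $C_\delta=32D(L+2)$. For $t>0$, let

$$\Phi(t)=\sum_{s\in tD^{\mathbb Z}}s\,w(\partial\{h>s\}).$$

If $\log_Dt$ is uniform on $[0,1)$, then

$$\mathbb E\Phi=\frac1{\log D}\int_0^\infty w(\partial\{h>s\})\,ds=\frac{\mathrm{TV}(h)}{\log D}.$$

So some $t$ has $\Phi(t)\le\delta\,\mathrm{TV}(h)/2$. To find it, it suffices to try the positive values of $h$, because $\Phi(Dt)=\Phi(t)$ and $\Phi$ is nondecreasing between its jumps.

Take the bands $A_s=\{s<h\le Ds\}$ for $s\in tD^{\mathbb Z}$. An edge between two bands crosses a threshold $s\ge h_e$, so all such edges together contribute at most $\Phi$ to $I_h$. Edges that touch $\{h=0\}$ contribute nothing. Inside $A_s$ we have $h_e\le Ds$, and

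$$\sum_sDs\,w(\partial A_s)\le(D+1)\Phi\le2D\Phi.$$

Let $a$ be the coefficient of $w(\partial A)$ in the relevant part of Lemma 2. The total is at most $(1+2Da)\Phi$, which gives both claims. □

Given a random $y\in\mathcal X_Y$, call a random $\hat y\in\mathcal X_Y$ a *recoupling* of $y$ if the two have the same law on each part of $\mathcal P_M$. With free sizes, making the parts independent gives a recoupling. With prescribed sizes this is not allowed, and the next lemma provides a substitute.

**Lemma 4.** *Let $y$ be a random element of $\mathcal X_Y$, and let $h_u=\min_\pm\mathbb P(y_u=\pm1)$. Take the bands and the partition $\mathcal P_M$ from Lemma 3. For every integer $K\ge1$, there are $2K$ recouplings of $y$ and a $(K,204K^4M)$-marking in each band with the following property. If $u$ lies in an unmarked part of a band and $v$ lies outside that part, then one of the recouplings satisfies*

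$$\min_\pm\mathbb P(\hat y_u\hat y_v=\pm1)\ge\frac{h_u}{16D(K+1)^2}. \tag{11}$$

*Proof.* We use a standard rearrangement fact: a list of integers in $[-M,M]$ with sum zero splits into zero-sum groups of at most $2M$ terms. Zeros form their own groups. Order the other terms by taking a positive one when the partial sum is at most zero, and a negative one otherwise. All partial sums lie in $(-M,M]$. If there are more than $2M$ terms, two of the first $2M+1$ partial sums coincide. Remove the terms between them and repeat.

Write $t_S(y)=\sum_{i\in S}y_i$. Let $y'$ and $y''$ be independent copies of $y$. For prescribed sizes, the numbers $(t_S(y')-t_S(y''))/2$, $S\in\mathcal P_M$, sum to zero, and we group the parts as above. For free sizes, each part is its own group. On each group, let $z$ equal $y'$ or $y''$ according to an independent fair coin. Then $z$ is a recoupling of $y$.

Fix $a\in\{1,\dots,K\}$. Consider the parts $S$ inside bands with $a\le|S|\le K$, and let $u_S$ be the $a$-th node of $S$. The *state* of $S$ is the pair formed by its label sum and the label of $u_S$. Let $\sigma_S$ be its most likely state under $y$. Let $\sigma'_S$ be its most likely state with the opposite label at $u_S$. Then

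$$\mathbb P(\sigma_S)\ge\frac1{2(K+1)},\qquad \mathbb P(\sigma'_S)\ge\frac{h_{u_S}}{K+1}.$$

The *type* of $S$ is the label sum in $\sigma'_S$ minus the label sum in $\sigma_S$. There are at most $2K+1$ types.

Say that $S'$ *obstructs* $S$ if, given that $y'$ has state $\sigma'_S$ on $S$, the two parts share a group with probability greater than $1/(4(K+1))$. Groups have at most $2M$ members, so at most $8M(K+1)$ parts obstruct $S$. If $S'\neq S$ does not obstruct $S$, the independence of $y'$, $y''$ and the coins gives

$$\mathbb P\big(z\text{ has states }\sigma'_S,\sigma_{S'}\big)\ge\frac14\cdot\frac{h_{u_S}}{K+1}\Big(\frac1{2(K+1)}-\frac1{4(K+1)}\Big)=\frac{h_{u_S}}{16(K+1)^2}. \tag{12}$$

Call two parts *compatible* if they have the same band and type and neither obstructs the other. Choose a maximal matching of compatible pairs. Then choose a second maximal matching among the compatible pairs not used by the first. If either matching leaves $N$ parts of one band and type unmatched, then

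$$\binom N2\le8M(K+1)N+\frac N2,$$

so $N\le34KM$.

Over all $a$ we obtain $2K$ matchings. Mark every part of size greater than $K$. Also mark every part that is left unmatched by a matching for which it was considered. Each band has at most $2K(2K+1)\cdot34KM\le204K^3M$ marked parts of size at most $K$, as required.

Each matching defines a recoupling $\hat y$. Draw $z$. Then, independently for each matched pair, resample the labels on $S\cup S'$ from the law of $z_{S\cup S'}$ conditioned on its current sum. This preserves the total sum and the law on each part.

Let $u=u_S$, let $S'$ be the partner of $S$, and let $v\notin S\cup S'$. Given $z$, the labels $\hat y_u$ and $\hat y_v$ are independent. Hence the left side of (11) is at least

$$\sum_t\min_\pm\mathbb P\big(t_{S\cup S'}(z)=t,\ z_u=\pm1\big).$$

The state pairs $(\sigma'_S,\sigma_{S'})$ and $(\sigma_S,\sigma'_{S'})$ have the same sum and opposite labels at $u$. By (12) and $h_{u_{S'}}\ge h_u/D$, each has probability at least the right side of (11). Finally, an unmarked part has different partners in its two matchings, so any $v\notin S$ lies outside at least one of them. □

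It remains to verify (4). Assume that $R\ne\emptyset$ and that the event of Lemma 2 holds. Together these have the probability stated in the theorem.

Given $m\in\mathcal C$, the algorithm applies Lemma 3 to $h_u=(1-|m_u|)/2$ and takes $\mathcal Q=\mathcal P_k$. The parameters $\delta$ and $k=O(\log n)$ are chosen below. Put $\alpha=\delta+C_\delta\theta$. As in [6], we apply stability to random labelings derived from a fractional point.

Let $m\ne x$, and put $f_u=(1-x_um_u)/2$, so that $h_u=\min(f_u,1-f_u)$. For a random labeling $\hat y$ with mean $m$, define

$$\pi_e(\hat y)=\mathbb P(\hat y_u\hat y_v\ne x_ux_v).$$

The events $\hat y_u\ne x_u$ and $\hat y_v\ne x_v$ have probabilities $f_u$ and $f_v$. Therefore

$$|f_u-f_v|\le\pi_e(\hat y)\le\min(f_u+f_v,\,2-f_u-f_v)=|f_u-f_v|+2h_e. \tag{13}$$

Let $y$ attain the minimum in (3). For an edge inside a part of $\mathcal Q$, put $d_e=\pi_e(y)$. For a split edge, let $d_e$ be the lower bound in (13) if $x$ satisfies $e$, and the upper bound if $x$ violates $e$. Put $\Lambda=\sum_ew_ed_e$ and $\Lambda^-=\sum_ew^-_ed_e$. Substitution in (3) gives

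$$F_{\mathcal Q}(m)-\operatorname{cost}(x)=\Lambda-2\Lambda^-,\qquad \Lambda\ge\mathrm{TV}(f)\ge\mathrm{TV}(h). \tag{14}$$

Let $\hat y$ be any recoupling of $y$. On edges inside parts of $\mathcal P_M$ we have $\pi_e(\hat y)=d_e$. On the other edges, (13) gives $\pi_e(\hat y)\le d_e+2h_e$. Lemma 3(a), followed by the expectation of (2), yields

$$\sum_ew_e\pi_e(\hat y)\le(1+2\alpha)\Lambda,\qquad \sum_ew_e^-\pi_e(\hat y)\le\eta(1+2\alpha)\Lambda. \tag{15}$$

The labeling $y$ differs from $x$ with positive probability and never equals $-x$. Strict stability thus makes $\sum_ew_e\pi_e(y)$ positive, so $\Lambda>0$.

Let $E^*$ be the set of edges that are violated by $x$ and split by $\mathcal Q$. Applying (13) and (15) to $y$ itself gives

$$\Lambda^-\le\eta(1+2\alpha)\Lambda+2I_h(E^*). \tag{16}$$

By (14), we must show that $\Lambda^-<\Lambda/2$. The three cases differ in how $I_h(E^*)$ is bounded.

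- **Free sizes.** Take $\delta=1$ and $k=M$. Let $\hat y$ be the recoupling with independent parts. Every split edge has independent endpoint labels, so $\pi_e(\hat y)\ge h_e$. By (15) and (16),
$$\Lambda^-\le3\eta(1+2\alpha)\Lambda.$$
Since $1+2\alpha=O(\kappa)$, this is less than $\Lambda/2$ when $\Gamma\ge C\kappa$.

- **Prescribed sizes.** Take $\delta=1/32$, $K=\lceil32C_\delta\theta\rceil$ and $k=204K^4M$. Use the marking from Lemma 4. By Lemma 3(b), the edges of $E^*$ that join marked parts contribute at most $\Lambda/16$ to $I_h(E^*)$. By (11), every other edge of $E^*$ satisfies $h_e\le16D(K+1)^2\pi_e(\hat y)$ for one of the $2K$ recouplings. By (15) and (16),
$$\Lambda^-\le\Big[\big(1+64DK(K+1)^2\big)\,\eta\,(1+2\alpha)+\tfrac18\Big]\Lambda.$$
Here $D$ is an absolute constant, while $K$ and $1+2\alpha$ are $O(\kappa)$. The bracket is less than $1/2$ when $\Gamma\ge C\kappa^4$.

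- **Small erasure probability.** Take $k=M$. Lemma 3(a) gives $I_h(E^*)\le\alpha\Lambda$, so
$$\Lambda^-\le\big(\eta(1+2\alpha)+2\alpha\big)\Lambda.$$
Since $\eta<1/2$, it suffices to make $\alpha$ small. Choose $\delta$ small, and then choose $\epsilon$ so that $C_\delta\theta\le\delta$.

In each case (4) holds, and Lemma 1 completes the proof. □

Theorem 1 also applies to noisy pairwise measurements on an arbitrary graph. The SDP guarantee of [20] for this problem uses no labels but needs a spectral gap. With revealed labels and small noise, edge connectivity is enough.

**Corollary 1.** *For every fixed $\epsilon\in(0,1)$ there are $p,C'>0$ with the following property. Take any unweighted graph of edge connectivity at least $C'\log n$, and any $x\in\{\pm1\}^n$. Corrupt each edge independently with probability at most $p$. An uncorrupted edge $uv$ receives the sign $x_ux_v$, and an adversary chooses the other signs. Then $x$ is recovered from the signs and $Y$ in polynomial time with probability $1-O(n^{-2})$.*

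*Proof.* Take $\Gamma$ from the first case of Theorem 1, and put $p=\eta/3$. Karger's sampling theorem [21] states that if $p$ times the edge connectivity is a sufficiently large multiple of $\log n$, then sampling edges at rate $p$ selects at most a $2p$ fraction of every cut, with probability $1-O(n^{-2})$. On this event $x$ is Γ-stable for every choice of the adversary. The event used in the proof of Theorem 1 does not depend on the signs. □

## 3. THE STABILITY THRESHOLD OF SDP

We now return to the relaxation of [1], written for free sizes and strengthened by triangle inequalities:

$$\begin{aligned}\max_Z\quad&\langle G,Z\rangle\\ \text{subject to}\quad&Z\succeq0,\qquad Z_{ii}=1,\qquad\langle Z,YY^T\rangle=(Y^TY)^2,\\ &s_is_jZ_{ij}+s_js_lZ_{jl}+s_is_lZ_{il}\ge-1\quad\text{for all }i,j,l\text{ and all signs }s.\end{aligned} \tag{17}$$

**Theorem 2.** *Let sizes be free. Fix $\epsilon_0<1$ and let $\epsilon=n^{-\beta}\le\epsilon_0$, where $\beta$ may depend on $n$. There are $C=C(\epsilon_0)$ and an absolute constant $c>0$ such that, as $n\to\infty$:*

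1. *If $\Gamma\ge C\sqrt{\log(2+1/\beta)}$, then for every $G$ and every Γ-stable $x$, the matrix $xx^T$ is the unique solution of (17) with probability $1-o(1)$.*
2. *If $1\le\Gamma\le c\sqrt{\log(2+1/\beta)}$, there are a signed graph $G$ and a Γ-stable $x$ for which $xx^T$ is not a solution of (17), with probability $1-o(1)$. For even $n$, one can take $x$ balanced, and the failure persists when the constraint $\langle Z,\mathbf 1\mathbf 1^T\rangle=0$ is added.*

*Proof.* A metric is of *negative type* if its distances are squared Euclidean distances. We allow distinct points to be at distance zero. We use two published results.

- Every $N$-point metric of negative type embeds in $\ell_1$ with distortion $O(\sqrt{\log N})$ [7].
- The corresponding integrality gap for sparsest cut is $\Omega(\sqrt{\log N})$ [8]. That is, for an absolute $c_1>0$ and every large $N$, there are an $N$-point metric $d$ of negative type and nonnegative weights $a,a'$ on pairs such that
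$$a(\partial A)>c_1\sqrt{\log N}\,a'(\partial A)\ \text{ for every nontrivial cut},\qquad\sum_ea_ed_e<\sum_ea'_ed_e. \tag{18}$$
By approximation and scaling, the weights can be taken to be integers.

*First claim.* Assume the event of Lemma 3 for $\delta=1$, and that some node $r$ is revealed. Put $\alpha=1+C_1\theta$, which is bounded in terms of $\epsilon_0$.

Let $Z\ne xx^T$ be feasible, and put $d_{uv}=(1-x_ux_vZ_{uv})/2$. This is a metric of negative type, and the side-information constraint makes it vanish on $R\times R$. Define $\Lambda=\sum_ew_ed_e$ and $\Lambda^-=\sum_ew_e^-d_e$. Then

$$\langle G,xx^T-Z\rangle=4(\Lambda-2\Lambda^-).$$

Stability implies that the graph is connected, so $\Lambda>0$.

Apply Lemma 3 to $h_u=d_{ur}$, which satisfies $\mathrm{TV}(h)\le\Lambda$. Put $\bar d_e=h_u+h_v$ if $\mathcal P_M$ splits $e=uv$, and $\bar d_e=d_e$ otherwise. On split edges, the triangle inequality gives $d_e\le\bar d_e\le d_e+2h_e$. Hence

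$$\sum_ew_e\bar d_e\le(1+2\alpha)\Lambda.$$

For each part $S$ inside a band, embed $S\cup\{r\}$ in $\ell_1$. Write the embedded metric as a nonnegative combination of cuts, taking the side of each cut that omits $r$. This gives coefficients $\lambda_A\ge0$, for $A\subseteq S$, whose cut metric lies between $d$ and $\Delta d$ on $S\cup\{r\}$, where $\Delta=O(\sqrt{\log(M+1)})$.

An edge that leaves $S$ at $u$ belongs to $\partial A$ exactly when $A$ separates $u$ from $r$. Summing over all parts, every edge therefore satisfies

$$\bar d_e\le\sum_A\lambda_A\mathbf 1\{e\in\partial A\}\le\Delta\,\bar d_e.$$

Applying (2) to each $A$ gives

$$\Lambda^-\le\sum_A\lambda_Aw^-(\partial A)\le\eta\sum_A\lambda_Aw(\partial A)\le\eta\Delta(1+2\alpha)\Lambda.$$

Since $\log(M+1)=O(\log(2+1/\beta))$, this is less than $\Lambda/2$ for large $C$. Thus $Z$ is not optimal.

*Second claim.* We adapt the reduction from sparsest cut in [6]. Put $N=\lfloor1/(4\beta)\rfloor$, so that $N=O(\log n)$. If $c$ is small enough, the hypothesis forces $N$ to be large and $\Gamma\le c_1\sqrt{\log N}$.

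Take $d,a,a'$ from (18), and fix a base point $o$. In the signed graph $a-a'$, the constant labeling is Γ-stable. Cancellation between $a$ and $a'$ preserves the stability inequality because $\Gamma\ge1$.

Take $\lfloor n/(2N)\rfloor$ disjoint pairs of copies of this graph. In each pair, let $x$ be $+1$ on one copy and $-1$ on the other. Label the leftover nodes as evenly as possible. Join all base points and leftover nodes by a path of unit-weight edges whose signs $x$ satisfies. Every nontrivial cut splits a copy or cuts this path, so $x$ is Γ-stable.

Each pair is entirely erased with probability $\epsilon^{2N}\ge n^{-1/2}$, independently of the other pairs. With probability $1-o(1)$, some pair is entirely erased. Let $\varphi$ map both copies in that pair to the original $N$ points, and all other nodes to $o$. For $t>0$, define

$$Z_{uv}=x_ux_v\exp\big(-t\,d(\varphi(u),\varphi(v))\big).$$

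This matrix is positive semidefinite, because Gaussian kernels are. The triangle inequalities hold because the exponentials are positive and $1-e^{-td}$ is a metric. The side-information constraint holds because all revealed nodes map to $o$. For even $n$, the contributions of the two copies cancel and the other labels sum to zero, so $Z\mathbf 1=0$. Finally, by (18),

$$\langle G,Z-xx^T\rangle=4t\sum_e(a'_e-a_e)d_e+O(t^2)>0$$

for small $t$. □

For free sizes, then, program (17) recovers all instances of some constant stability exactly when $\beta$ is bounded away from zero. This is the same regime in which labels move the block model threshold in [1]. Theorem 1 shows that efficient recovery at constant stability needs far fewer labels: any fixed positive fraction is enough.
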